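# Thompson sampling with an alarm: the best of both worlds without re-sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAO algorithm of Bubeck and Slivkins defends a stochastic bandit strategy against adversarial rewards in two ways. It re-samples bad arms on a special schedule, and it switches to an adversarial algorithm when a consistency test fails. We ask whether a test alone can defend a standard algorithm, leaving its behavior on stochastic instances untouched. For Thompson sampling the answer is sharp. If the posterior is over-dispersed, however slightly, then an alarm with vanishing false-alarm probability secures $O(\sqrt{Kn})$ adversarial pseudo-regret. For the exact Beta posterior this is impossible, and we determine the shortfall. An algorithm with adversarial pseudo-regret $n^\gamma$ can coincide with Thompson sampling with probability approaching $\gamma$, and on almost every instance it cannot do better. At the minimax rate this probability is one half. For under-dispersed posteriors, and for UCB1, it is zero.

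## 1 Introduction

In the multi-armed bandit problem, a player picks one of $K$ arms in each of $n$ rounds and sees only that arm's reward. If each arm's rewards are i.i.d. (the *stochastic model*), regret can be kept logarithmic in $n$. If the rewards are arbitrary numbers in $[0,1]$ (the *adversarial model*), the optimal order is $\sqrt{Kn}$. Bubeck and Slivkins (2012) showed that a single algorithm, SAO, comes within logarithmic factors of both rates.

SAO has two lines of defense. It keeps re-sampling the arms it has discarded, and it checks consistency conditions whose failure triggers a switch to Exp3.P. The first defense changes what the player does on stochastic rewards. The second only watches, so someone who already runs a stochastic algorithm would prefer to add just that one. Call an *alarm* a stopping rule, possibly randomized, that is computed from the history and after which the player switches to another algorithm.

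> Can an alarm alone give a standard stochastic algorithm $O(\sqrt{Kn})$ adversarial regret, while almost never ringing in the stochastic model? If not, how often must it ring?

The obstacle is that an adversary can raise the rewards of an arm while it is not being played, and this leaves no trace in the history. For UCB1 the obstacle is fatal (Proposition 5.1). Thompson sampling (Thompson, 1933) is a better candidate, since it revisits bad arms at random times. In each round it draws an independent sample from each arm's posterior and plays the arm with the largest sample. For an arm with $k$ plays and total reward $G$, we consider two families of posteriors:

$$
\text{Beta-TS}(\alpha):\ \mathrm{Beta}\big(1+\alpha G,\ 1+\alpha(k-G)\big),\qquad
\text{Gauss-TS}(\sigma^2):\ \mathcal N\Big(\frac{G}{k+1},\ \frac{\sigma^2}{k+1}\Big).
$$

Beta-TS$(1)$ is Thompson's original rule, and Gauss-TS$(1)$ is the variant of Agrawal and Goyal (2017) for bounded rewards. Call a stochastic instance *regular* if its means lie in $(0,1)$ and its best arm is unique.

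**Theorem 1.** *Let TS be Beta-TS$(\alpha)$ with $0<\alpha<1$, or Gauss-TS$(\sigma^2)$ with $\sigma^2\ge 1/4$. There is an alarm for TS such that:*

*(a) in the adversarial model, the resulting algorithm has pseudo-regret $O(\sqrt{Kn})$;*

*(b) on every regular instance, the probability that the alarm rings tends to $0$ as $n\to\infty$.*

For the exact posterior we compare Thompson sampling with *all* robust algorithms, whether or not they are built from an alarm. The *overlap* $\mathrm{ov}_\nu(\mathcal A,\mathcal B)$ of two algorithms on an instance $\nu$ is one minus the total variation distance between the laws of their $n$-round transcripts. It is the largest probability with which the two runs can be coupled to be identical.

**Theorem 2.** *Let TS be Beta-TS$(1)$ and let $\gamma\in[1/2,1)$. Identify a Bernoulli instance with its mean vector $\nu\in(0,1)^K$.*

*(a) For every $\epsilon>0$ there are algorithms $\mathcal B_n$ with adversarial pseudo-regret $O(\sqrt{Kn}+n^\gamma)$ such that, on every regular Bernoulli instance,*
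$$\liminf_n \mathrm{ov}_\nu(\mathrm{TS},\mathcal B_n)\ge\gamma-\epsilon .$$
*An alarm alone achieves $\gamma^{K-1}-\epsilon$, which is the same bound for two arms.*

*(b) If algorithms $\mathcal B_n$ have pseudo-regret at most $n^{\gamma+o(1)}$ against oblivious adversaries, then for every Borel set $E\subseteq(0,1)^K$,*
$$\limsup_n\int_E \mathrm{ov}_\nu(\mathrm{TS},\mathcal B_n)\,d\nu\le\gamma\,|E| .$$
*In particular, $\liminf_n \mathrm{ov}_\nu(\mathrm{TS},\mathcal B_n)\le\gamma$ for almost every $\nu$.*

Thus the best asymptotic overlap with Beta-TS$(\alpha)$, at adversarial regret $O(n^\gamma)$, is as follows. The last entry is Proposition 5.1.

| posterior | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| overlap | $1$ | $\gamma$ | $0$ |

**Discussion.** By Theorem 1, a best-of-both-worlds guarantee needs no new sampling rule. The standard Gaussian version of Thompson sampling already explores enough, and at the right moments. By Theorem 2, the exact Bayesian rule falls just short. With two arms and regret $O(\sqrt n)$, its alarm must ring on half of all stochastic runs. The best alarm then rings essentially at random.

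Our adversarial upper bounds hold for every $n$. The stochastic statements are asymptotic for a fixed instance: we give no rate for the false-alarm probability, and we do not treat tied best arms. For the exact posterior and $K>2$, we leave open where between $\gamma^{K-1}$ and $\gamma$ the best pure alarm lies.

We measure pseudo-regret, which is weaker than the notion controlled by SAO. Auer and Chiang (2016) proved that logarithmic stochastic regret rules out $\tilde O(\sqrt n)$ expected regret against adaptive adversaries.

**Related work.** The test-and-switch design is due to Bubeck and Slivkins (2012). Auer and Chiang (2016) refined it by setting negative regret against delayed detection. Their lower bound, like ours, improves a rarely played arm at a late time. Seldin and Slivkins (2014), Zimmert and Seldin (2021) and Dann, Wei and Zimmert (2023) start from adversarial algorithms instead. All of these works design their own sampling rules. We know of no earlier result on how closely a robust algorithm can reproduce a given stochastic one.

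Thompson sampling on its own can be driven to linear regret (Xu, Kumar and Abernethy, 2021). Its known adversarial guarantees concern full information (Lewi, Kaplan and Mansour, 2019) or priors over whole reward sequences (Bubeck and Sellke, 2019). Tempered posteriors are analyzed in the stochastic model by Jaiswal et al. (2023). Wang, Wang and Wang (2024) attach a homogeneity test to UCB1 and $\epsilon$-greedy and ask which poisoning attacks escape it, without seeking a regret guarantee after detection.

The closest technique is that of Jin and Zhou (2026). For corrupted Gaussian bandits, they design an algorithm that explores an arm at a rate inversely proportional to a mixture likelihood ratio, and they use that ratio as a potential. We find a similar mechanism inside Thompson sampling itself. Inverse posterior probabilities also appear in Agrawal and Goyal (2017) and, as martingales, in Liu and Li (2015). Lemma 3.3 refines a strong law that Fan and Glynn (2022) proved for Gaussian posteriors. Averaging over instances to get an almost-everywhere lower bound follows Rissanen (1984).

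**High-level ideas.** Suppose the best arm has mean $m$ and a bad arm is sampled with probability $1/w$. If a play of the bad arm returns $x$, the importance-weighted estimate of our lead over that arm changes by $w(m-x)$. The same play changes $w$ through Bayes' rule. If this change is at most $\Lambda w(m-x)$ for a constant $\Lambda$, the sum telescopes, and the estimated lead is at least about $w/\Lambda$. The alarm can therefore watch the estimated lead.

Such an inequality says that $w$ would be a supermartingale if the arm's mean were $m$. Over-dispersed posteriors have this property. For the exact posterior, the expectation of $w$ grows by a factor of about $1+1/k$ at the $k$-th play. Since $k$ is proportional to $\log t$, these factors multiply to $1/\gamma$ between rounds $n^\gamma$ and $n$. We show that an adversary can exploit exactly this factor, and that ringing with probability about $1/k$ at the $k$-th play cancels it.

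## 2 Preliminaries

In round $t$ the player draws an arm $I_t$, while the adversary, knowing the past, picks $g_t\in[0,1]^K$. The player observes $X_t=g_{I_t,t}$. The *transcript* is $(I_t,X_t)_{t\le n}$, and $\mathcal F_t$ is the $\sigma$-field of its first $t$ rounds. Write $I_{j,t}=\mathbf 1\{I_t=j\}$ and $T_j(t)=\sum_{r\le t}I_{j,r}$. The *pseudo-regret* is
$$\max_j\ \mathbb E\sum_{t\le n}(g_{j,t}-X_t).$$

A *fallback* is an algorithm with pseudo-regret at most $F_n$ for every adversary and every horizon up to $n$. Exp3 gives $F_n=O(\sqrt{nK\log K})$ (Auer et al., 2002). Tsallis-INF gives $F_n=O(\sqrt{Kn})$, and it has expected regret $O(\log n)$ on regular instances (Zimmert and Seldin, 2021, Theorem 1).

After rewards $x_1,\dots,x_k$, the posterior $\pi_k$ has density proportional to $\pi_0(\theta)\prod_{\ell\le k}f(x_\ell,\theta)$, where
$$
f(x,\theta)=\big(\theta^x(1-\theta)^{1-x}\big)^\alpha\quad\text{or}\quad f(x,\theta)=e^{-(x-\theta)^2/2\sigma^2}.
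$$
The prior $\pi_0$ is uniform on $(0,1)$ in the first case and $\mathcal N(0,\sigma^2)$ in the second. Let $p_{j,t}>0$ be the probability that TS plays arm $j$ in round $t$. It is a one-dimensional integral that depends only on the past transcript.

In the stochastic model we consider one infinite run of TS on a regular instance. Arm 1 is the best arm and $m$ is its mean. When a suboptimal arm $j$ is fixed, $\mu$ denotes its mean and $\Delta=m-\mu$. Its $k$-th play occurs in round $\tau_k$ and returns $x_k$. Put
$$
w_k=\frac1{\pi_k(\theta>m)},\qquad \rho(x)=\frac{f(x,\mu)}{f(x,m)},\qquad d=\mathbb E\log\rho(x_1)>0 .
$$
Thus $d=\alpha\,\mathrm{kl}(\mu,m)$ or $d=\Delta^2/2\sigma^2$, where $\mathrm{kl}$ is the Bernoulli divergence. In almost sure statements, the constants $c,C>0$ and those in $O(\cdot)$ may depend on the instance and on the run.

We use three standard facts. For the first two, see Williams (1991, Chapter 12).

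* *Lévy's theorem.* Almost surely, the number of events of an adapted sequence that occur is finite if and only if the sum of their conditional probabilities is finite. Otherwise the ratio of the partial sums tends to 1.
* *The martingale strong law.* Almost surely, a square-integrable martingale $M$ converges if $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle_t)$ otherwise.
* *Abel's inequality.* If $\omega_1\ge\omega_2\ge\dots\ge0$ and all partial sums of $(z_i)$ are at least $-L\le0$, then $\sum_i\omega_iz_i\ge-\omega_1L$.

## 3 An alarm for over-dispersed posteriors

### 3.1 The algorithm

We describe the alarm in a form that also serves Section 4. It has three parameters:

* a *base algorithm* with sampling probabilities $q_{j,t}>0$;
* weights $1\ge s_1\ge s_2\ge\dots>0$, where $s_t$ is $\mathcal F_{t-1}$-measurable;
* a budget $B\ge0$.

For Theorem 1, the base algorithm is TS and $s_t\equiv1$.

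Let $\hat m_1=0$, and for $t\geq 2$ let $\hat m_t=\max\{0,\ \frac1{t-1}\sum_{r<t}X_r-t^{-1/3}\}$. Our estimated lead over arm $j$ is
$$
D_{j,t}=\sum_{r\le t}s_r\,(X_r-\hat m_r)\Big(1-\frac{I_{j,r}}{q_{j,r}}\Big).
$$
Draw a private $U$ uniformly from $(0,1)$. Before round $t$, check the *consistency condition*
$$
D_{j,t-1}-s_t\,\frac{1-\hat m_t}{q_{j,t}}\ \ge\ -B\qquad\text{for all arms }j. \tag{1}
$$
If (1) fails or $U>s_t$, ring the alarm and run the fallback for all remaining rounds. Otherwise play the base algorithm.

### 3.2 The typical run of Thompson sampling

The next three lemmas hold for all $\alpha,\sigma^2>0$ and concern a fixed suboptimal arm $j$. They are proved in Appendix A. Let $\lambda(x,y)=-\partial_y\log f(x,y)$, which equals $\alpha(y-x)/(y(1-y))$ or $(y-x)/\sigma^2$.

**Lemma 3.1.** *Let the average $\bar x$ of $x_1,\dots,x_k$ range over a compact subset of $(0,m)$. The following hold uniformly as $k\to\infty$.*

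*(a) For $y$ in a neighborhood of $m$, the hazard rate of $\pi_k$ at $y$ is $(1+o(1))\,k\lambda(\bar x,y)$. Moreover,*
$$\mathbb E_{\pi_k}[\theta\mid\theta>m]-m=\frac{1+o(1)}{k\lambda(\bar x,m)}.$$

*(b)*
$$\frac{w_{k+1}}{w_k}=\frac{\mathbb E_{\pi_k}f(x_{k+1},\theta)}{\mathbb E_{\pi_k}[f(x_{k+1},\theta)\mid\theta>m]}=\frac{f(x_{k+1},\bar x)}{f(x_{k+1},m)}+o(1).$$

**Lemma 3.2.** *Every arm is played infinitely often, almost surely. Let $v$ be a finite stopping time, $\tau$ the next play of arm $j$, and $\Sigma=\sum_{v<t\le\tau}p_{j,t}$. Then for $z>0$,*
$$\mathbb P(\Sigma\le z\mid\mathcal F_v)\le z\qquad\text{and}\qquad\mathbb P(\Sigma>z\mid\mathcal F_v)\le e^{1-z}.$$

**Lemma 3.3.** *Almost surely:*

*(a) for every $\eta>0$ there is $C$ such that $|\log(w_k/w_\ell)-d(k-\ell)|\le\eta(k-\ell)+C\log k$ for all $1\le\ell<k$;*

*(b) $\log w_{T_j(t)}=\log t+O(\log\log t)$, and hence $T_j(t)\sim(\log t)/d$;*

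*(c) $p_{j,t}=(1+O(t^{-1/4}))/w_{T_j(t-1)}$, and hence $p_{j,t}=t^{-1+o(1)}$.*

By Lemma 3.3(b) and the law of the iterated logarithm, $\sum_{r\le t}(X_r-m)=O(\sqrt{t\log\log t})$. Therefore, almost surely,
$$
m-\hat m_t\sim t^{-1/3}\qquad\text{and}\qquad \inf_t\sum_{r\le t}(X_r-\hat m_r)>-\infty. \tag{2}
$$

### 3.3 Analysis: adversarial model

**Lemma 3.4.** *For any base algorithm and weights, the pseudo-regret is at most $B+1+F_n$.*

*Proof.* Couple the algorithm with a run in which the base algorithm is never stopped. This run is independent of $U$. Let $\tau_*$ be the last round, at most $n$, up to which (1) holds in this run, with $\tau_*=0$ if it fails at once. Round $t$ precedes the alarm if and only if $t\le\tau_*$ and $U\le s_t$. Both $s_t$ and the event $\{t\le\tau_*\}$ are determined before round $t$.

Given the past and $g_t$, the variable $(X_t-\hat m_t)(1-I_{j,t}/q_{j,t})$ has the same mean as $X_t-g_{j,t}$. So the expected regret against arm $j$ before the alarm is
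$$
\mathbb E\sum_{t\le\tau_*}s_t\,(g_{j,t}-X_t)=-\mathbb E\,D_{j,\tau_*}.
$$
We always have $D_{j,t}\ge D_{j,t-1}-1-s_t(1-\hat m_t)/q_{j,t}$, so (1) gives $D_{j,\tau_*}\ge-B-1$. Conditionally on the past, the rounds after the alarm contribute at most $F_n$. ∎

### 3.4 Analysis: stochastic model

The best arm is easy to handle.

**Claim 3.5.** *Almost surely, for $q=p$ and any weights, the left side of (1) for $j=1$ is at least $-C\log(t+1)$ for all $t$.*

*Proof.* Since $p_{1,t}\to1$, the sequence $1/p_{1,t}$ is bounded. Also,
$$|1-I_{1,t}/p_{1,t}|\le\mathbf 1\{I_t\ne1\}+(1-p_{1,t})/p_{1,t}.$$
By Lemma 3.3(b) and Lévy's theorem, the partial sums of both terms are $O(\log t)$. ∎

Now fix a suboptimal arm $j$. For $\beta\ge0$ let $V_k=k^{-\beta}w_k$. The key property is the following:
$$
\text{for some }\eta>0\text{ and all large }k,\qquad\sum_{\ell=1}^{k-1}V_\ell\,(m-x_{\ell+1})\ \ge\ (1-m+\eta)\,V_k. \tag{3}
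$$

**Claim 3.6.** *For the posteriors of Theorem 1, (3) holds almost surely with $\beta=0$.*

*Proof.* The function $\rho$ is convex and decreasing. Put $\Lambda=\rho(0)-\rho(1)>0$ and $\kappa=m\rho(1)+(1-m)\rho(0)$. Convexity gives $\rho(x)\le\kappa+\Lambda(m-x)$ on $[0,1]$.

We check that $\kappa<1$. For Beta-TS$(\alpha)$,
$$\kappa=m^{1-\alpha}\mu^\alpha+(1-m)^{1-\alpha}(1-\mu)^\alpha<1$$
by Hölder's inequality, since $\mu\ne m$.

For Gauss-TS$(\sigma^2)$, put $\lambda=\Delta/\sigma^2$, so that $\rho(x)=\exp(\lambda(m-x)-\lambda^2\sigma^2/2)$. The second derivative of a Bernoulli cumulant generating function is below $1/4$ except at one point. Hence $\log\kappa<\lambda^2/8-\lambda^2\sigma^2/2\le0$.

By Lemma 3.1(b), for all large $\ell$,
$$w_{\ell+1}-w_\ell\le\Lambda\, w_\ell\,(m-x_{\ell+1}).$$
Summing, the left side of (3) is at least $w_k/\Lambda-C$. The claim follows because $w_k\to\infty$ and $\Lambda(1-m)=\kappa-\rho(1)<1$. ∎

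Next we replace the idealized quantities in (3) by observed ones. Let
$$
Y_k=\sum_{\ell=1}^{k-1}\ell^{-\beta}\,\frac{\hat m_{\tau_{\ell+1}}-x_{\ell+1}}{p_{j,\tau_{\ell+1}}}.
$$

**Claim 3.7.** *Almost surely, if (3) holds, then for all large $t$ and $k=T_j(t-1)$,*
$$Y_k\ \ge\ k^{-\beta}\,\frac{1-\hat m_t}{p_{j,t}}\ >\ 0.$$

*Proof.* By Lemma 3.3, $\log V_\ell\sim\log\tau_\ell\sim d\ell$. In particular,
$$
\sum_{\ell<k}e^{-c\ell}V_\ell=o(V_k)\qquad\text{for every }c>0. \tag{4}
$$
By (2) and Lemma 3.3(c), the $\ell$-th term of $Y_k$ differs from $V_\ell(m-x_{\ell+1})$ by $O(\tau_{\ell+1}^{-1/4}V_\ell)$. So (3) and (4) give $Y_k\ge(1-m+\eta-o(1))V_k$. On the other hand, $k^{-\beta}(1-\hat m_t)/p_{j,t}=(1-m+o(1))V_k$. ∎

*Proof of Theorem 1.* Take $B=\sqrt n$ and Tsallis-INF as the fallback. Part (a) is Lemma 3.4.

For a suboptimal arm $j$ and large $t$, $D_{j,t-1}$ is the sum of three terms: $\sum_{r<t}(X_r-\hat m_r)$, a fixed term from the first play of $j$, and $Y_{T_j(t-1)}$ with $\beta=0$. By (2) and Claims 3.6 and 3.7, the left side of (1) is bounded below uniformly in $t$. Together with Claim 3.5, this shows that almost surely
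$$
D_{j,t-1}-\frac{1-\hat m_t}{p_{j,t}}\ge-C\log(t+1)\qquad\text{for all }j\text{ and }t. \tag{5}
$$
The alarm can ring only if $C\log(n+1)>B$, and the probability of this tends to zero. ∎

The proof works for any budget with $B/\log n\to\infty$ and for any fallback. With Tsallis-INF, the expected stochastic regret exceeds that of TS by at most $o(\log n)$.

The horizon is not needed either. With budget $B+\sqrt t$ in round $t$, the same proof bounds the pseudo-regret by $B+O(\sqrt{Kn})$ for all $n$. By (5), the probability that this alarm *ever* rings tends to zero as $B\to\infty$.

## 4 The exact posterior

In this section TS is Beta-TS$(1)$, and the stochastic instances are Bernoulli.

### 4.1 The algorithms

Fix $\delta\in(0,\gamma)$ and set
$$\beta=1+\delta,\qquad t_0=\lceil n^{\gamma-\delta}\rceil,\qquad B=n^\gamma .$$
Use Tsallis-INF as the fallback. Up to round $t_0$, let $q=p$ and $s_t=1$. Let $\hat\imath$ be a most played arm at time $t_0$. If some arm has not been played by then, keep $q=p$ and $s_t=1$ throughout. Otherwise continue in one of two ways.

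**(Pure alarm.)** Keep $q=p$ and let
$$s_t=\prod_{j\ne\hat\imath}\Big(\frac{T_j(t_0)}{T_j(t-1)}\Big)^{\beta}.$$

**(Shared alarm.)** Let $L=(\log n)^{1/3}$ and $t_i=\lceil t_0e^{iL}\rceil$. For $t_i<t\le t_{i+1}$, let
$$
s_t=\Big(\frac{\log t_0}{\log t_i}\Big)^{\beta+\delta},\qquad q_{j,t}=p_{j,t}\Big(\frac{T_j(t-1)}{T_j(t_i)}\Big)^{\beta}\quad(j\ne\hat\imath).
$$
Arm $\hat\imath$ receives the remaining probability. If that is not positive, use $q_{\cdot,t}=p_{\cdot,t}$.

The pure alarm pays separately for each suboptimal arm. The shared alarm pays once, at the cost of a change in the sampling probabilities that will prove invisible in total variation. By Lemma 3.4, both have pseudo-regret $O(\sqrt{Kn}+n^\gamma)$.

### 4.2 Analysis in the stochastic model

**Claim 4.1.** *For every $\beta>1$, (3) holds almost surely.*

*Proof.* Write $w(a,b)$ and $V(a,b)$ for $w_k$ and $V_k$ after $a$ successes and $b$ failures, where $k=a+b$. Let $\bar\theta$ be the posterior mean and $\theta^+=\mathbb E_{\pi_k}[\theta\mid\theta>m]$. The identity in Lemma 3.1(b) reads
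$$
\frac{w(a+1,b)}{w(a,b)}=\frac{\bar\theta}{\theta^+},\qquad\frac{w(a,b+1)}{w(a,b)}=\frac{1-\bar\theta}{1-\theta^+}.
$$
Let $\mu'=(\mu+m)/2$. By Lemma 3.1(a), uniformly over $\mu/2\le a/k\le\mu'$,
$$
\frac{m\,w(a+1,b)+(1-m)\,w(a,b+1)}{w(a,b)}=1+\frac{(\theta^+-m)(\theta^+-\bar\theta)}{\theta^+(1-\theta^+)}=1+\frac{1+o(1)}k .
$$
Since $\beta>1$, in this range and for large $k$ we obtain
$$
mV(a+1,b)+(1-m)V(a,b+1)\le V(a,b). \tag{6}
$$
In the same range, $V(a+1,b)\le\varrho\,V(a,b)$ for a constant $\varrho<1$, and $V(a,b+1)\le CV(a,b)$.

Let $e(b)=\lfloor b\mu'/(1-\mu')\rfloor$ and define the potential
$$
\Phi(a,b)=(1-m)\sum_{i=a}^{e(b)}V(i,b).
$$
Along the run $a/k\to\mu$. So for large $k$ the points $(i,b)$ in this sum lie in the range above, and $e(b)-a\ge ck$.

A success changes $\Phi$ by exactly $(m-1)V(a,b)$. For a failure, (6) gives
$$
(1-m)\sum_{i=a}^{e(b)}V(i,b+1)\le\sum_{i=a}^{e(b)}\big(V(i,b)-mV(i+1,b)\big)\le\Phi(a,b)+mV(a,b).
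$$
The potential $\Phi(a,b+1)$ has $O(1)$ further terms, those with $e(b)<i\le e(b+1)$. Each is at most $C\varrho^{ck}V(a,b)$.

Let $\Phi_k$ be the potential after $k$ plays. In both cases, for some $c>0$ and all large $k$,
$$
\Phi_{k+1}-\Phi_k\le V_k\,(m-x_{k+1})+O(e^{-ck}V_k).
$$
Summing and using (4), the left side of (3) is at least $\Phi_k-o(V_k)$. The first two terms of $\Phi_k$ already give $\Phi_k\ge(1-m)(1+\mu/m-o(1))V_k$. ∎

We evaluate $q$, $s$ and condition (1) along the run of TS itself, even when $q\ne p$. Almost surely, $\hat\imath=1$ for large $n$.

By Lemma 3.3(a,b), and because $L/\log\log n\to\infty$, the following hold uniformly over $i$ with $t_i\le n$, for each suboptimal arm $j$:
$$
T_j(t_{i+1})-T_j(t_i)\sim L/d,\qquad T_j(t_i)\sim(\log t_i)/d. \tag{7}
$$
For the shared alarm, it follows that
$$
q_{j,t}/p_{j,t}=1+O(L/\log n)\qquad(j\ne1,\ t\le n). \tag{8}
$$
In particular, arm 1 receives positive probability for large $n$, and the exceptional rule is never used.

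**Claim 4.2.** *For both algorithms, almost surely, for all large $n$, condition (1) holds in every round $t\le n$.*

*Proof.* By (8), the proof of Claim 3.5 applies to arm 1 and gives a lower bound of $-O(\log n)$.

Fix a suboptimal arm $j$. For $t>t_0$ let
$$\omega_t=s_t\,T_j(t-1)^\beta\,p_{j,t}/q_{j,t}.$$
Then $\omega_{t_0+1}=k_0^\beta$, where $k_0=T_j(t_0)$.

The sequence $\omega_t$ is non-increasing up to time $n$. For the pure alarm this is immediate. For the shared alarm, $\omega_t=s_tT_j(t_i)^\beta$ is constant on $(t_i,t_{i+1}]$. By (7),
$$
\log\frac{T_j(t_{i+1})}{T_j(t_i)}\sim\frac L{\log t_i}\sim\log\frac{\log t_{i+1}}{\log t_i}.
$$
Since the exponent $\beta+\delta$ in $s_t$ exceeds $\beta$, the sequence decreases from each block to the next.

Now split the left side of (1) into three parts.

1. The sum $\sum_{r<t}s_r(X_r-\hat m_r)$ is at least $-C$, by (2) and Abel's inequality.
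2. The importance-weighted terms from plays of $j$ up to round $t_0$ total at most $t_0^{1+o(1)}$ in absolute value, by Lemma 3.3. The same bound holds for $k_0^\beta Y_{k_0}$, and for the last term of (1) when $t\le t_0$.
3. For $t>t_0$, consider the terms from plays of $j$ in $(t_0,t)$, followed by the last term of (1). These are the increments of $Y$ after $k_0$, followed by $-k^{-\beta}(1-\hat m_t)/p_{j,t}$ with $k=T_j(t-1)$, each multiplied by the current value of $\omega$. By Claims 4.1 and 3.7, all unweighted partial sums are at least $-Y_{k_0}$. By Abel's inequality, the weighted sum is at least $-k_0^\beta Y_{k_0}$.

The total is at least $-t_0^{1+o(1)}$, which exceeds $-n^\gamma$ for large $n$. ∎

*Proof of Theorem 2(a).* Let $Z_t=\prod_{r\le t}q_{I_r,r}/p_{I_r,r}$. This is a mean-one martingale under TS, and it equals 1 for the pure alarm. It satisfies
$$
\mathbb E[Z_t^2\mid\mathcal F_{t-1}]=Z_{t-1}^2(1+\chi_t),\qquad\text{where }\chi_t=\sum_i\frac{(q_{i,t}-p_{i,t})^2}{p_{i,t}}.
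$$
By (8) and $\sum_{t\le n}(1-p_{1,t})=O(\log n)$, we have $\sum_{t\le n}\chi_t=O(L^2/\log n)\to0$ almost surely.

For $\eta>0$, stop $Z$ just before $\sum_t\chi_t$ would exceed $\eta$. The stopped martingale has variance at most $e^\eta-1$, and it equals $Z_n$ with probability tending to 1. Hence $Z_n\to1$ in probability.

Let $\mathcal C$ be the event that (1) holds for all $t\le n$. The probability that our algorithm produces a given transcript without ringing is $s_n\mathbf 1_{\mathcal C}Z_n$ times the probability of that transcript under TS. So the overlap is at least
$$\mathbb E\big[s_n\mathbf 1_{\mathcal C}\min(1,Z_n)\big].$$
By Claim 4.2, $\mathbb P(\mathcal C)\to1$. For the shared alarm, $s_n\to(\gamma-\delta)^{1+2\delta}$. For the pure alarm, Lemma 3.3(b) gives $s_n\to(\gamma-\delta)^{(K-1)(1+\delta)}$ almost surely. Taking $\delta$ small completes the proof. ∎

### 4.3 The lower bound

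We construct a statistic that is typically large under TS but has small expectation under every robust algorithm.

Fix all the means except $\mu=\mu_2$, with $m=\mu_1$ strictly the largest of them. Let $\varphi$ be a probability measure on $(0,m)$ whose support has gaps $m-\mu$ at most $\Delta_+$. Define
$$
A_t=\int\prod_{r\le t:\,I_r=2}\Big(\frac\mu m\Big)^{X_r}\Big(\frac{1-\mu}{1-m}\Big)^{1-X_r}\varphi(d\mu),\qquad
\Pi_{v,t}=\prod_{v<r\le t:\,I_r=2}\frac{X_r}m .
$$

**Claim 4.3.** *Let $\mathcal B$ have pseudo-regret at most $R$ against oblivious adversaries. Let $\bar{\mathbb E}$ denote expectation when $\mathcal B$ runs on the instance with $\mu\sim\varphi$. For $u<v<n$,*
$$
(1-m)\ \bar{\mathbb E}\Big[A_u\sum_{t=v+1}^n\frac{\Pi_{v,t-1}\,\mathbf 1\{I_t\ne2\}}{A_{t-1}}\Big]\le R+\Delta_+u .
$$

*Proof.* Consider the following oblivious adversary. It draws $\mu\sim\varphi$. Arm 2 is Bernoulli$(\mu)$ up to round $u$, Bernoulli$(m)$ in rounds $(u,v]$, and pays 1 afterwards. The other arms are unchanged. Let $Q$ be the resulting law.

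In the three periods, the expected regret against arm 2 in round $t$ is at least $-\Delta_+$, $0$ and $(1-m)\,Q(I_t\ne2)$, respectively. Hence
$$(1-m)\sum_{t>v}Q(I_t\ne2)\le R+\Delta_+u.$$

On $\mathcal F_t$ with $t>v$, take densities relative to the instance with $\mu=m$. The law $Q$ has density $A_u\Pi_{v,t}$, and the stochastic mixture has density $A_t>0$. Neither $A$ nor $\Pi$ changes in a round with $I_t\ne2$. Changing measure gives the claim. ∎

Next we prove two laws of large numbers for the run of TS with a fixed $\mu$. Let
$$W_t=w_{T_2(t)},\qquad\lambda=\frac{\Delta}{m(1-m)}.$$

**Claim 4.4.** *Almost surely, $\sum_{u\le t}W_u/u^2\sim\lambda\Delta\log t$.*

*Proof.* By Lemmas 3.1(b) and 3.3(c),
$$
\mathbb E[W_t-W_{t-1}\mid\mathcal F_{t-1}]\ \to\ \frac{\mu^2}m+\frac{(1-\mu)^2}{1-m}-1=\lambda\Delta ,
$$
and the conditional variance of $W_t$ is $O(W_{t-1})$.

Let $H_t=\sum_{u=1}^{t-1}W_u/(u(u+1))$. The martingale part of $\sum_{r\le t}(W_r-W_{r-1})/r$ has predictable variation $O(H_t+1)$, so it is $o(H_t)+O(1)$. Summation by parts gives
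$$
W_t/t+H_t=(\lambda\Delta+o(1))\log t+o(H_t).
$$
Thus $H_t=O(\log t)$, and so $W_t/t+H_t\sim\lambda\Delta\log t$. The left side equals $(t+1)H_{t+1}-tH_t$. Summing over $t$ yields $H_t\sim\lambda\Delta\log t$, which is equivalent to the claim. ∎

Fix exponents $\gamma<\gamma_1<\gamma_2<\gamma_3<\gamma_4<1$. Let $\mathrm{avg}_u$ and $\mathrm{avg}_v$ denote the weighted averages over integers $u\in[n^{\gamma_1},n^{\gamma_2}]$ and $v\in[n^{\gamma_3},n^{\gamma_4}]$, with weights proportional to $1/u$ and $1/v$. Claim 4.4 gives $\mathrm{avg}_u\,(W_u/u)\to\lambda\Delta$.

**Claim 4.5.** *For every $\eta>0$, with probability tending to 1,*
$$
\mathrm{avg}_v\sum_{t=v+1}^n p_{2,t}\,\Pi_{v,t-1}\,\mathbf 1\{I_t\ne2\}\ \ge\ \frac m\Delta-\eta .
$$

*Proof.* Fix an integer $N$. Let $\bar v$ be the round of the $N$-th play of arm 2 after round $v$, and put
$$\xi_v=\sum_{t=v+1}^{\bar v}p_{2,t}\,\Pi_{v,t-1}.$$
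Replacing $p_{2,t}$ by $I_{2,t}$ does not change the conditional expectation. Therefore
$$\mathbb E[\xi_v\mid\mathcal F_v]=\sum_{i=0}^{N-1}(\mu/m)^i=:c_N.$$
By Lemma 3.2 and $\Pi_{v,t-1}\le m^{-N}$, the fourth moments of $\xi_v$ are bounded uniformly in $v$.

Let $v<v'$. The variable $(\xi_v-c_N)\mathbf 1\{\bar v\le v'\}$ is $\mathcal F_{v'}$-measurable, so it is orthogonal to $\xi_{v'}-c_N$. Hence
$$|\mathrm{Cov}(\xi_v,\xi_{v'})|\le C\,\mathbb P(\bar v>v')^{1/2}.$$
For each $\zeta>0$, Lemma 3.3(b) shows that $\mathbb P(\bar v>v^{1+\zeta})\to0$ as $v\to\infty$. The pairs with $v\le v'\le v^{1+\zeta}$ have total weight $O(\zeta)+o(1)$. Thus $\mathrm{avg}_v\,\xi_v\to c_N$ in $L^2$.

Almost surely, for large $n$, we have $\bar v\le n$ for every $v$ in the range. The terms of $\xi_v$ with $I_t=2$ total at most $Nm^{-N}\sup_{t>v}p_{2,t}$, which tends to 0. Finally, $c_N\to m/\Delta$ as $N\to\infty$. ∎

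*Proof of Theorem 2(b).* Let $\varphi$ be uniform on a closed interval $J\subset(0,m)$, on which the gap ranges over $[\Delta_-,\Delta_+]$. Define
$$
S=\Big(\mathrm{avg}_u\,\frac{A_u}u\Big)\cdot\Big((1-m)\ \mathrm{avg}_v\sum_{t=v+1}^n\frac{\Pi_{v,t-1}\,\mathbf 1\{I_t\ne2\}}{A_{t-1}}\Big).
$$
Divide the inequality of Claim 4.3 by $u$ and average. Since $\gamma_1>\gamma$, under $\mathcal B_n$ we get
$$
\bar{\mathbb E}\,S\le\Delta_++o(1). \tag{9}
$$

Now run TS with $\mu$ in the interior of $J$, and let $k=T_2(t)$. Then $|J|A_t$ equals $\pi_k(J)$ divided by the density of $\pi_k$ at $m$. We have $\pi_k(J)\to1$. By Lemma 3.1(a), the density at $m$ is asymptotic to $k\lambda/w_k$. So by Lemma 3.3, almost surely,
$$
A_t\sim\frac{d\,W_t}{|J|\,\lambda\log t},\qquad\frac1{A_{t-1}}\sim\frac{|J|\,\lambda\log t}{d}\;p_{2,t}.
$$
By Claim 4.4, the first factor of $S$ is at least
$$(1-o(1))\,\frac{d\,\Delta}{|J|\,\gamma_2\log n}.$$
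By Claim 4.5 and $\lambda(1-m)m/\Delta=1$, the second factor is, in probability, at least
$$(1-o(1))\,\frac{|J|\,\gamma_3\log n}{d}.$$
Hence for every $\eta\in(0,1)$, the event $\mathcal E=\{S\ge(1-\eta)\Delta_-\gamma_3/\gamma_2\}$ has probability tending to 1 under TS.

The overlap is at most $\mathbb P^{\mathcal B_n}_\mu(\mathcal E)+\mathbb P^{\mathrm{TS}}_\mu(\mathcal E^c)$. Average over $\mu\in J$. Apply Markov's inequality with (9) to the first term, and dominated convergence to the second. Letting $\eta\downarrow0$, $\gamma_2\downarrow\gamma$ and $\gamma_3\uparrow1$ gives
$$
\limsup_n\frac1{|J|}\int_J\mathrm{ov}_\nu(\mathrm{TS},\mathcal B_n)\,d\mu\le\gamma\,\frac{\Delta_+}{\Delta_-}.
$$

Cutting $J$ into short intervals removes the factor $\Delta_+/\Delta_-$. Since overlaps lie in $[0,1]$, the bound extends from intervals to all Borel subsets of $(0,m)$. Integrating over the other means, with Fatou's lemma, proves the theorem for sets $E$ on which arm 1 is best. A general $E$ splits according to its best arm, up to a null set. For the last assertion of the theorem, apply Fatou's lemma on the set where the lower limit exceeds $\gamma$. ∎

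## 5 Algorithms that no alarm can protect

**Proposition 5.1.** *Fix a regular Bernoulli instance in which arm 2 is suboptimal. Let $\mathcal B_n$ have pseudo-regret $O(n^\gamma)$ against oblivious adversaries, where $0<\gamma<1$. Then $\mathrm{ov}_\nu(\mathcal A,\mathcal B_n)\to0$ in each of the following cases:*

*(a) $\mathcal A$ is deterministic and $\mathbb E\,T_2(n)=o(n)$, as for UCB1;*

*(b) $\mathcal A$ is Beta-TS or Gauss-TS, and arm 2 has $d>\mathrm{kl}(\mu,m)$.*

Case (b) covers Beta-TS$(\alpha)$ for every $\alpha>1$. It also covers Gauss-TS$(\sigma^2)$ for $\sigma^2<1/4$ when $\mu$ and $m$ are close to $1/2$. So both thresholds in Theorem 1 are exact.

*Proof.* (a) Draw a reward table from the instance and run $\mathcal A$ on it. Let $z$ be the probability that $\mathcal B_n$ reproduces this transcript on this table. The overlap equals $\mathbb E z$.

Now change the reward of arm 2 to 1 in every round in which $\mathcal A$ did not play it. This does not change $z$. Let $X_t$ and $T_2(n)$ refer to the run of $\mathcal A$. On the new table, the regret of $\mathcal B_n$ against arm 2 is always at least $-T_2(n)$. When the transcript is reproduced, it is at least $\sum_t(1-X_t)-T_2(n)$. Hence
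$$\mathbb E\Big[z\sum_t(1-X_t)\Big]=o(n).$$
The sum exceeds $(1-m)n/2$ with probability tending to 1, so $\mathbb E z\to0$.

(b) Use Claim 4.3 with $\varphi$ a point mass at $\mu$. Take $u=\lceil n^\gamma\rceil$ and $v=\lceil n^{\gamma'}\rceil$, where $\gamma<\gamma'<1$. Let $N$ count the rounds in $(v,n]$ that precede the next play of arm 2 after round $v$. The claim shows that $S=A_uN/(uA_v)$ has bounded expectation under $\mathcal B_n$.

Under TS, the strong law and Lemma 3.3(b) give $A_t=t^{\zeta+o(1)}$, where $\zeta=\mathrm{kl}(\mu,m)/d<1$. Lemmas 3.2 and 3.3(c) give $N\ge v^{1-o(1)}$ in probability. So $S\ge(v/u)^{1-\zeta}\,n^{-o(1)}\to\infty$ in probability. Markov's inequality shows that the overlap tends to 0. ∎

## Appendix A. The typical run

The posterior $\pi_k$ has mean within $O(1/k)$ of the empirical mean, and it is sub-Gaussian with variance proxy $O(1/k)$. For the Beta family this holds because $\mathrm{Beta}(a,b)$ has variance proxy at most $1/(4(a+b+1))$ (Marchal and Arbel, 2017).

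*Proof of Lemma 3.1.* By compactness we may assume that $\bar x\to x$ and $y\to y_0>x$. Put $\lambda=\lambda(x,y_0)>0$.

The log-density $\psi$ of $\pi_k$ is concave, and $\psi'(y)=-k\lambda(\bar x,y)+O(1)$ near $m$. Hence, for $z\ge0$,
$$\exp\big(\psi(y+z/k)-\psi(y)\big)\to e^{-\lambda z}.$$
By concavity, the left side is at most $e^{-\lambda z/2}$ for large $k$. Integrating against $1$ and against $z$, with dominated convergence, gives (a).

The identity in (b) is Bayes' rule. The posterior concentrates at $\bar x$, and by (a) its restriction to $\{\theta>m\}$ concentrates at $m$. The function $f$ is bounded, and it is jointly continuous and positive on $[0,1]\times(0,1)$. This gives the approximation in (b). ∎

*Proof of Lemma 3.2.* Suppose that a nonempty set of arms is played only finitely often. Fix $y\in(m,1)$. The posteriors of these arms eventually freeze, with positive mass above $y$. The mass of every other posterior above $y$ tends to 0. So the probability of playing an arm in the set stays bounded away from 0. By Lévy's theorem, this scenario has probability zero.

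Next, let $\Sigma_t=\sum_{v<r\le t}p_{j,r}$, which is predictable. Then
$$
\mathbb P(\Sigma\le z\mid\mathcal F_v)=\mathbb E\Big[\sum_{v<t\le\tau}p_{j,t}\,\mathbf 1\{\Sigma_t\le z\}\ \Big|\ \mathcal F_v\Big]\le z .
$$
Since $e^p(1-p)\le1$, the process $e^{\Sigma_t}\mathbf 1\{\tau>t\}$ is a nonnegative supermartingale. Its maximal inequality, together with $\Sigma\le\Sigma_{\tau-1}+1$, gives the other bound. ∎

*Proof of Lemma 3.3.* (a) By Lemma 3.1(b), $\log(w_i/w_{i-1})=\log\rho(x_i)+o(1)$. The variables $\log\rho(x_i)$ are bounded and i.i.d. with mean $d$. By Hoeffding's inequality and the Borel–Cantelli lemma, for all $1\le\ell<k$,
$$
\Big|\sum_{\ell<i\le k}\log\rho(x_i)-d(k-\ell)\Big|\le C\sqrt{(k-\ell)\log k}.
$$
The inequality of arithmetic and geometric means now gives (a).

(b, c) All posteriors concentrate, so $p_{1,t}\to1$ and $T_1(t)\sim t$. By the law of the iterated logarithm and sub-Gaussianity, for large $t$ the sample of arm 1 lies within $t^{-1/3}$ of $m$, except with conditional probability $\epsilon_t\le2\exp(-ct^{1/3})$.

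Let $k=T_j(t-1)$, and let $w^{(i)}$ denote the current value of $w$ for arm $i$. Since the samples are independent,
$$
(1-\epsilon_t)\,\pi_k(\theta>m+t^{-1/3})\prod_{i\ne1,j}\Big(1-\frac1{w^{(i)}}\Big)\ \le\ p_{j,t}\ \le\ \pi_k(\theta>m-t^{-1/3})+\epsilon_t .
$$
For large $t$, the right side is at most $e^{-ck}+\epsilon_t$, with a deterministic $c>0$. So the sum of $p_{j,t}$ over the rounds with $k>(2/c)\log t$ is finite. By Lévy's theorem, $T_j(t)=O(\log t)$.

By (a), it follows that $w_k\le t^C$, so $\epsilon_tw_k$ is negligible. By Lemma 3.1(a),
$$\pi_k(\theta>m\pm t^{-1/3})=\frac{1+O(kt^{-1/3})}{w_k}.$$
Therefore
$$
p_{j,t}\,w_k=1+O\Big(t^{-1/4}+\sum_{i\ne1,j}\frac1{w^{(i)}}\Big)=1+o(1). \tag{10}
$$

By Lemma 3.2 and the Borel–Cantelli lemma, for all large $k$,
$$k^{-2}\le\sum_{\tau_k<t\le\tau_{k+1}}p_{j,t}\le k.$$
Combined with (10), this gives $\log(\tau_{k+1}-\tau_k)=\log w_k+O(\log k)$. By (a), $w_\ell\le k^Cw_k$ for all $1\le\ell<k$. Hence $\log\tau_{k+1}=\log w_k+O(\log k)$.

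Since $\tau_k\le t<\tau_{k+1}$ for $k=T_j(t)$, and $\log(w_k/w_{k-1})=O(1)$, part (b) follows. Applied to the other suboptimal arms, (b) shows that the sum in (10) is at most $t^{-1+o(1)}$. This proves (c). ∎
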